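# Exponential Clocks for Clustering in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling ($k$-means++) is a standard way to choose cluster centers. Bhaskara, Vadgama and Xu showed that capping the sampling weights makes it robust to $z$ outliers: with exactly $k$ centers, it gives an $O(\log k)$ approximation while discarding $O(z\log k)$ points. Existing proofs follow the algorithm step by step, using a potential function or a two-parameter induction. We give a proof that needs neither. Run the algorithm in continuous time, and let $T$ be its duration. It misses $O(T\cdot\mathrm{OPT})$ clusters, and each missed cluster costs $O(\log k)/T$, so $T$ cancels. The same inequality gives their bi-criteria guarantee, with a smaller constant.

## 1 Introduction

The $k$-means++ algorithm of Arthur and Vassilvitskii [1] picks each new center with probability proportional to its squared distance from the earlier ones. A few corrupted points can attract almost all of this probability. Bhaskara, Vadgama and Xu [2] proposed capping the weights at a threshold. Their main theorem says that the resulting algorithm, T-kmeans++, keeps the logarithmic guarantee in the presence of outliers. This note gives a simpler proof of that theorem.

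**The problem.** We are given a set $X$ of $n$ points in a metric space, and integers $k,z$. As in [2, 4], $\mathrm{OPT}$ is the least sum of squared distances to $k$ centers that is achievable after deleting at most $z$ points. The optimal centers may lie anywhere in the ambient space, so the Euclidean problem is included.

**Earlier proofs.** The known analyses have two parts. The *local* part shows that the first center sampled from an optimal cluster serves that cluster well. The *global* part bounds the cost of the clusters that are never sampled, and it is the source of the logarithm.

In [2], the local part is a case analysis on top of two lemmas from [1], and the global part adapts a potential function of Dasgupta [5]. The simplest proof we know is due to Grunau and Rozhoň [7]. They observe that a capped metric is still a metric, so the analysis of [1] applies. This removes the case analysis but keeps the global induction. The recent sharp analyses of $k$-means++ [8, 10] also build on Dasgupta's argument. Our contribution is a replacement for the global part.

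**Definition 1.** *A set of centers, together with a set of discarded points, is an $(\alpha,\gamma)$-approximation if at most $\gamma z$ points are discarded and the squared distances from the other points to the centers sum to at most $\alpha\cdot\mathrm{OPT}$.*

### 1.1 Our results

**Exactly $k$ centers.** T-kmeans++ has a parameter $\beta>0$ and uses the threshold $\Theta=\beta\cdot\mathrm{OPT}/z$. The following is [2, Theorem 1.3], for the same algorithm and success probability, in any metric space.

**Theorem 1.1.** *With probability at least $3/4$, one run of T-kmeans++ with $k$ centers gives an $(\alpha,\alpha/\beta)$-approximation, where $\alpha=O((\beta+1)\log 2k)$. In particular, for constant $\beta$ it gives an $(O(\log k),O(\log k))$-approximation.*

**More centers.** The next result is [2, Theorem 3.2], with $64$ replaced by $16$.

**Theorem 1.2.** *Let $ck$ be a positive integer and let $0<\delta<1$. With probability at least $\delta$, one run with $(1+c)k$ centers has thresholded cost at most $\alpha\cdot\mathrm{OPT}$, and so gives an $(\alpha,\alpha/\beta)$-approximation, where*
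$$\alpha=\frac{(\beta+16)(1+c)}{(1-\delta)c}.$$

**Remark – the value of OPT.** Like [2], we take $\mathrm{OPT}$ as known. Using an estimate that is off by a constant factor is the same as changing $\beta$ by that factor. The cases $z=0$ and $\mathrm{OPT}=0$ are treated in Section 3.1.

**Remark – expectation and constants.** The proof in [2] passes through a bound on the expected cost [2, Theorem 3.1]. Ours does not, and its hidden constant for a single run is larger. Section A.1 recovers the expectation bound up to a constant factor, borrowing one step of the older argument. Section A.2 recovers the leading constant with $O(1)$ repetitions. Neither section is needed for the theorems above.

### 1.2 Overview of techniques

Give each optimal cluster an exponentially distributed budget, which it spends at a rate equal to its current cost. The cluster receives a center when its budget runs out. Let $T$ be the time at which the $k$th center is chosen. With constant probability, both of the following hold.

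- Every budget is $O(\log k)$. Costs only decrease, so a cluster that is still waiting at time $T$ costs $O(\log k)/T$.
- There is one missed cluster for each center wasted on an outlier or on a cluster that already has a center. For constant $\beta$, wasted centers arrive at rate $O(\mathrm{OPT})$, so there are $O(T\cdot\mathrm{OPT})$ of them.

Multiplying the two bounds proves the theorem. We never estimate $T$, and we never compute how much a step reduces the total cost. The potential function, its drift calculation, the Cauchy–Schwarz step and the harmonic sum all disappear.

Several ingredients are known. The local lemma is that of [1], applied to capped distances as in [7]; we include its short proof. Counting wasted centers comes from [5, 2]. Exponential budgets are a standard device in probability (see, e.g., [11]). Makarychev, Reddy and Shan [9] implement $k$-means++ as an exponential race in order to parallelize it, and their bi-criteria bound compares a cluster's chance of being sampled with that of a wasted step. Races also appear in [10]. The fact that surviving clusters are at most logarithmically expensive is used in [3], in an $O(\log^2 k)$ bound for noisy sampling. To our knowledge, the new step is to bound both the number and the cost of the missed clusters by the same random time $T$.

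## 2 Warm-up: thresholded sampling in a single cluster

**Notation.** Fix any $\Theta>0$. For a set of centers $S$ and a set $A\subseteq X$, define the thresholded costs
$$\tau(x,S)=\min\{d(x,S)^2,\Theta\},\qquad \tau(A,S)=\sum_{x\in A}\tau(x,S),$$
with $\tau(x,\emptyset)=\Theta$. These can only decrease as $S$ grows. Fix an optimal solution with clusters $C_1,\dots,C_k$, centers $\mu_1,\dots,\mu_k$ and outliers $X_{\rm out}$. Write $\mathrm{OPT}_i=\sum_{x\in C_i}d(x,\mu_i)^2$, and set
$$B=z\Theta+16\,\mathrm{OPT}.$$
For the threshold of T-kmeans++, we have $B=(\beta+16)\mathrm{OPT}$.

---

**Algorithm 1** T-kmeans++ [2]

1. Start with $S_0=\emptyset$.
2. For $t=1,\dots,\ell$, draw $x\in X$ with probability $\tau(x,S_{t-1})/\tau(X,S_{t-1})$, and let $S_t=S_{t-1}\cup\{x\}$.
3. Return $S_\ell$, and discard the points with $d(x,S_\ell)^2>\Theta$.

---

The algorithm uses $O(n\ell)$ distance evaluations. If the cost reaches zero early, the remaining centers are arbitrary and every bound below on the final cost holds trivially.

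A retained point contributes its squared distance to $\tau(X,S_\ell)$, and a discarded point contributes $\Theta$. This gives the reduction used in [2].

**Observation 1.** *The retained points cost at most $\tau(X,S_\ell)$, and at most $\tau(X,S_\ell)/\Theta$ points are discarded. Hence, if $\Theta=\beta\,\mathrm{OPT}/z$ and $\tau(X,S_\ell)\le\alpha\,\mathrm{OPT}$, the output is an $(\alpha,\alpha/\beta)$-approximation.*

The next lemma is our only use of geometry.

**Lemma 1.** *Let $S$ be any set of centers, possibly empty, with $\tau(C_i,S)>0$. If $x\in C_i$ is drawn with probability proportional to $\tau(x,S)$, then $\mathbb E\,\tau(C_i,S\cup\{x\})\le16\,\mathrm{OPT}_i$.*

*Proof.* Put $a=\tau(C_i,S)$ and $b_x=\sum_{y\in C_i}d(x,y)^2$. For all $x,y$,
$$\tau(x,S)\le2\tau(y,S)+2d(x,y)^2.$$
This is trivial if $\tau(y,S)=\Theta$, and follows from the triangle inequality otherwise. Averaging over $y\in C_i$ gives $\tau(x,S)\le2(a+b_x)/|C_i|$.

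After $x$ is added, the cluster costs at most $\min(a,b_x)$. Since $(a+b)\min(a,b)\le2ab$, the expectation is at most
$$\sum_{x\in C_i}\frac{2(a+b_x)}{a|C_i|}\min(a,b_x)\le\frac4{|C_i|}\sum_{x,y\in C_i}d(x,y)^2\le16\,\mathrm{OPT}_i.$$
The last step uses $d(x,y)^2\le2d(x,\mu_i)^2+2d(y,\mu_i)^2$. $\square$

## 3 $k$-means via a race of clocks

Call an optimal cluster *covered* once a center has been drawn from it. The *pool* is the union of $X_{\rm out}$ and the covered clusters. At every moment, $X$ is thus partitioned into *groups*: the pool and the individual uncovered clusters.

**The race.** Draw independent exponential variables $\xi_1,\dots,\xi_k,\eta_1,\eta_2,\dots$ of mean $1$, called *budgets*. Cluster $C_i$ starts with budget $\xi_i$, and the pool starts with $\eta_1$. While the set of centers is $S$, each group $A$ spends its budget continuously at rate $\tau(A,S)$.

When a group runs out, we draw a center from it with probability proportional to $\tau(\cdot,S)$, using fresh randomness. If the group is a cluster, its points join the pool, whose remaining budget is unchanged. If the group is the pool, it receives the next unused $\eta_j$. We stop at the time $T$ when the $\ell$th center is drawn.

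**Observation 2.** *The centers drawn in the race have the same distribution as those of Algorithm 1.*

*Proof.* When the remaining budgets are independent exponentials of mean $1$, group $A$ runs out first with probability $\tau(A,S)/\tau(X,S)$. So $x$ is drawn with probability $\tau(x,S)/\tau(X,S)$. By memorylessness, given the outcome of this round, the budgets for the next round are again independent exponentials of mean $1$. $\square$

**The cost of the pool.** Let $F_i$ be the cost of $C_i$ immediately after it is covered, with $F_i=0$ if this never happens. Since costs only decrease, the pool costs at most
$$Q:=z\Theta+F_1+\dots+F_k$$
throughout the run. The draws inside groups use fresh randomness, so Lemma 1 applies to the draw that covers $C_i$ even after conditioning on all budgets and all earlier draws. Therefore
$$\mathbb E[\,Q\mid\text{budgets}\,]\le B. \tag{1}$$

Write $\Gamma_j=\eta_1+\dots+\eta_j$, which has density $s^{j-1}e^{-s}/(j-1)!$. The following deterministic inequality replaces the potential function.

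**Lemma 2.** *Let $\ell=k+\Delta$ with $\Delta\ge0$, and suppose that the race ends with $m$ uncovered clusters. Then each of them satisfies*
$$\tau(C_i,S_\ell)\le Q\cdot\frac{\xi_i}{\Gamma_{m+\Delta}}.$$

*Proof.* Exactly $k-m$ draws covered a cluster, so the other $m+\Delta$ came from the pool. The pool therefore spent at least $\Gamma_{m+\Delta}$, at rate at most $Q$. An uncovered cluster $C_i$ spent at most $\xi_i$, at rate at least its final cost. That is,
$$\Gamma_{m+\Delta}\le Q\,T\qquad\text{and}\qquad\tau(C_i,S_\ell)\,T\le\xi_i.$$
Eliminating $T$ gives the claim. $\square$

### 3.1 Choosing $k$ centers: an $O(\log k)$ approximation

**Theorem 3.1.** *For every $\Theta>0$, with probability at least $3/4$,*
$$\tau(X,S_k)\le12\,\bigl(1+36\ln(12k)\bigr)\,B.$$

*Proof.* Dropping the factor $e^{-s}$ from the density of $\Gamma_j$ gives, for $\lambda>0$,
$$\Pr[\Gamma_j<j/\lambda]\le\frac{(j/\lambda)^j}{j!}\le(e/\lambda)^j. \tag{2}$$
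Each of the following events fails with probability at most $1/12$:

1. $Q\le12B$, by (1) and Markov's inequality.
2. $\xi_i\le\ln(12k)$ for all $i$, by a union bound.
3. $\Gamma_j\ge j/36$ for all $j\ge1$, by (2) and $\sum_{j\ge1}(e/36)^j<1/12$.

Suppose all three hold. By Lemma 2 with $\Delta=0$, each of the $m$ uncovered clusters, if there are any, costs at most $36\,Q\ln(12k)/m$. Together they cost at most $36\,Q\ln(12k)$, and the pool adds at most $Q$. $\square$

Taking $\Theta=\beta\,\mathrm{OPT}/z$ and applying Observation 1 proves Theorem 1.1.

**Remark – degenerate cases.** If $z=0$, take $\Theta$ larger than every squared distance in $X$. Then the algorithm is $k$-means++, nothing is discarded, and $B=16\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, take $\Theta$ smaller than every nonzero squared distance in $X$. Then the retained points cost nothing, and $B=z\Theta$. In both cases Theorem 3.1 and Observation 1 give an $(O(\log k),O(\log k))$-approximation.

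### 3.2 Bi-criteria approximation

**Theorem 3.2.** *For every $\Theta>0$ and integer $\Delta\ge1$,*
$$\mathbb E\,\tau(X,S_{k+\Delta})\le\Bigl(1+\frac k\Delta\Bigr)B.$$

*Proof.* If some cluster is uncovered, then $\Gamma_{m+\Delta}\ge\Gamma_{\Delta+1}$. So Lemma 2 gives, in every run,
$$\tau(X,S_{k+\Delta})\le Q\Bigl(1+\frac{\xi_1+\dots+\xi_k}{\Gamma_{\Delta+1}}\Bigr).$$
Take expectations, using (1), the independence of the budgets, and
$$\mathbb E\,\frac1{\Gamma_{\Delta+1}}=\int_0^\infty\frac{s^{\Delta-1}e^{-s}}{\Delta!}\,ds=\frac1\Delta.\qquad\square$$

Theorem 1.2 follows by setting $\Delta=ck$ and applying Markov's inequality and Observation 1. Keeping the best of $O(1/\delta)$ runs raises its success probability to $3/4$.

## 4 Conclusion

Both guarantees for T-kmeans++ follow from one lemma about a single cluster and one comparison of spending rates. The factor $\log k$ is the size of the largest of $k$ exponential variables. The comparison uses only that costs never increase and that the pool is cheap, so it also applies to the $k$-center algorithm of [2] (Section A.3).

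## References

[1] D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. *SODA*, 2007.

[2] A. Bhaskara, S. Vadgama and H. Xu. Greedy sampling for approximate clustering in the presence of outliers. *NeurIPS*, 2019.

[3] A. Bhattacharya, J. Eube, H. Röglin and M. Schmidt. Noisy, greedy and not so greedy $k$-means++. *ESA*, 2020.

[4] M. Charikar, S. Khuller, D. Mount and G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

[5] S. Dasgupta. Algorithms for $k$-means clustering. Lecture notes, UC San Diego, 2013.

[6] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 1985.

[7] C. Grunau and V. Rozhoň. Adapting $k$-means algorithms for outliers. *ICML*, 2022. arXiv:2007.01118.

[8] H. Kaplan and D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.

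[9] K. Makarychev, A. Reddy and L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. *NeurIPS*, 2020. arXiv:2010.14487.

[10] A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.

[11] T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability* 20, 1983.

## A Supplementary Material

The proofs above do not depend on this section.

### A.1 The expected cost with $k$ centers

Lemma 2 alone does not bound the expectation when $\Delta=0$, because $\mathbb E[1/\Gamma_1]=\infty$. Only runs with exactly one missed cluster are affected. For those we borrow the averaging step of [1, 5].

**Proposition 1.** *Let $h=\sum_{j=1}^k1/j$. Then $\mathbb E\,\tau(X,S_k)\le(1+10h)B$.*

*Proof.* The pool has expected cost at most $B$. Let $U$ be the final cost of the $m$ uncovered clusters.

If $m\ge2$, Lemma 2 gives $U\le QR\max_i\xi_i$, where $R=\sup_{j\ge2}j/\Gamma_j$. By (2), $\Pr[R>\lambda]\le2e^2/\lambda^2$ for $\lambda\ge2e$, so $\mathbb ER\le3e<9$. Since $\mathbb E\max_i\xi_i=h$, independence and (1) give $\mathbb E[U\mathbf 1_{m\ge2}]\le9hB$.

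If $m=1$, exactly one draw comes from the pool. Suppose it occurs when the centers are $S$ and $j$ clusters are uncovered. All $j-1$ later draws must then cover new clusters. A draw from $u$ uncovered clusters with costs $c_1,\dots,c_u$ reduces their total, in expectation, by at least $\sum c_i^2/\sum c_i\ge\frac1u\sum c_i$. So the conditional expectation of $U\mathbf 1_{m=1}$ is at most
$$\tau(X,S)\prod_{u=2}^j\Bigl(1-\frac1u\Bigr)=\frac{\tau(X,S)}j.$$
Given $S$, the pool draw has probability $\tau(\text{pool},S)/\tau(X,S)$. Each value of $j$ therefore contributes at most $\mathbb E[Q]/j$, and $\mathbb E[U\mathbf 1_{m=1}]\le hB$. $\square$

### A.2 The leading constant

With probability $3/4$, the analysis of [2] gives thresholded cost $4(\beta+O(1))\log k\cdot\mathrm{OPT}$. A constant number of repetitions gives the same from Lemma 2.

**Proposition 2.** *With probability at least $3/4$, the best of $O(1)$ independent runs satisfies $\tau(X,S_k)\le(2+4\ln(k+1))B$.*

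*Proof.* Let $p=\Pr[\Gamma_j\ge j/2\text{ for all }j\ge1]$, an absolute constant. By the strong law of large numbers, $\inf_{j\ge1}(\Gamma_j-\eta_1-j/2)$ is almost surely finite. It is independent of $\eta_1$, which is unbounded, so $p>0$.

Independently, $\max_i\xi_i\le\ln(k+1)$ with probability $(1-\frac1{k+1})^k\ge1/e$. On these two events, Lemma 2 gives
$$\tau(X,S_k)\le Q\,(1+2\ln(k+1)). \tag{3}$$
Given the budgets, $Q\le2B$ with probability at least $1/2$, by (1). So each run succeeds with probability at least $p/(2e)$. $\square$

### A.3 $k$-center with outliers

Let $C_1,\dots,C_k$ and $X_{\rm out}$ now come from an optimal $k$-center solution, and let $r$ be at least its radius. The variant of Gonzalez's algorithm [6] given in [2] repeatedly picks a uniformly random point at distance more than $2r$ from the current centers. This is the sampling rule of Algorithm 1 with the weights $\tau(x,S)=\mathbf 1[d(x,S)>2r]$, and $\tau(X,S)$ counts the points to be discarded.

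These weights never increase, and a covered cluster has weight zero. Lemma 2 therefore holds with $Q=z$. By (3), with probability at least $3/4$, the best of $O(1)$ runs with $k$ centers discards at most $z(1+2\ln(k+1))$ points. By the proof of Theorem 3.2, a run with $(1+c)k$ centers discards at most $z(1+c)/c$ points in expectation.
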